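\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand*{\fsize}{\mathit{size}}
\newcommand*{\var}{\mathit{var}}
\newcommand*{\lit}{\mathit{lit}}
\newcommand*{\leaves}{\mathit{leaves}}
\newcommand*{\Boxes}{\mathit{Box}}
\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\NN}{\mathfrak{N}}
\newcommand*{\BB}{\mathcal{B}}
\newcommand*{\LL}{\mathrm{L}}
\newcommand*{\collapse}{\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill\hspace{0.5em}$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Explainability via Irrelevant Symbols:\\ the Case of Modal Logics above S4}
\author{Claude}
\date{Autonomous unpublished manuscript}
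\maketitle

\begin{abstract}
\noindent
A special explanation of a formula $\varphi$ in a model is a shortest formula that is true in the model and entails $\varphi$. In propositional logic it never needs symbols that are absent from $\varphi$. We show that this fails in modal logic. Let $R_L(k)$ be the worst-case size needed in a logic $L$ to replace an explanation of size $k$ by one that uses only the symbols of $\varphi$. For the consistent normal extensions of S4 with the finite model property, we prove that $R_L$ is everywhere finite exactly when $L$ has uniform interpolation, and we sort all these logics into four classes. For eight logics $R_L$ is linear. For nine, including S5, it is at least $k^{3-o(1)}$, and it is polynomial if and only if $\collapse$. For seven, including Grz, it lies between $2^{\Omega(k)}$ and $2^{O(k^2)}$. For all others, including S4, it is infinite for large $k$. We also show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, special explainability for S5 is not fixed-parameter tractable in the size of $\varphi$, although it becomes so when irrelevant symbols are forbidden.
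\end{abstract}

\section{Introduction}

This paper asks whether a short explanation can be kept on topic. We work in the framework of Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{JJKRV}, where a formula $\varphi$ acts as a classifier and a model as its input. To explain why $\varphi$ is true in the model is to give a formula that is also true there and that entails $\varphi$. The \emph{special explanation problem} asks for a shortest such formula, and the \emph{special explainability problem} asks whether there is one of size at most $k$. The model may interpret proposition symbols that do not occur in $\varphi$. We call these symbols \emph{irrelevant}, since the classifier never looks at them.

For propositional logic (PL), the results and the implementation of \cite{JJKRV} rest on one lemma: some shortest explanation is, up to De Morgan's laws, a conjunction of literals that hold in the model. Literals on irrelevant symbols can be deleted from this conjunction, so such symbols never help. The same article shows that special explainability is $\Sigma_2^p$-complete both for PL and for the modal logic S5. One may therefore hope that the lemma also has a modal version, perhaps with some loss in size. We study how far even its weak consequence about irrelevant symbols extends. The \emph{price of relevance} $R_L(k)$ is the size needed, in the worst case, to replace an explanation of size $k$ in the logic $L$ by one without irrelevant symbols.

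Our results cover every consistent normal extension $L$ of S4 with the finite model property. We first prove that $R_L$ is everywhere finite if and only if $L$ has uniform interpolation. Our main result, Theorem~\ref{thm:main}, then places each logic in one of four classes. The price is linear for eight logics, all with frames of at most five points. For nine logics, S5 among them, it is at least $k^{3-o(1)}$, and it is polynomial if and only if every language in NP has propositional formulas of polynomial size. For seven logics, Grz among them, it lies between $2^{\Omega(k)}$ and $2^{O(k^2)}$, and a single irrelevant symbol is enough for the lower bound. For all remaining logics it is infinite for large $k$. In S4, for example, one fixed explanation of size $20$ beats all relevant explanations by an arbitrarily large margin.

Irrelevant symbols also have a computational cost. In PL, special explainability is fixed-parameter tractable in the size of $\varphi$. We prove that in S5 it is not, unless $\mathrm{FPT}=\mathrm{W}[1]$. Thus the two problems differ for small classifiers, even though both are $\Sigma_2^p$-complete.

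The closest earlier work is the study of interpolant size by ten Cate, Kuijer and Wolter \cite{CKW}, who measure size by the number of distinct subformulas. They show that strongest implicates in tabular logics have polynomial size if and only if $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, and that interpolants in all non-tabular extensions of S4 can require exponential size. An interpolant must be true in all models of the premise, while an explanation need only be true in one. Their lower bounds therefore do not apply here, and the dividing lines turn out to be different: for nine non-tabular logics, an exponential lower bound on explanations would separate NP from $\mathrm{NC}^1/\mathrm{poly}$. In the other direction, upper bounds on uniform interpolants do bound $R_L$. For Grz, however, \cite{CKW} reports that only non-elementary constructions are known, so we give a new construction.

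We rely on Maksimova's classification of Craig interpolation above S4 \cite{GM}, recently completed by Santschi and Vooijs \cite{SV}. Uniform interpolation is known for Grz \cite{Visser}, and for Grz.2 and the logics of finite depth on Maksimova's list (see \cite{Kurahashi}). It is known to fail for S4 \cite{GZ}, and Example~\ref{ex:infinite} adapts that counterexample. The connection between interpolant size and circuit complexity goes back to Mundici \cite{Mundici}, and the use of extra symbols for intermediate values to Tseitin \cite{Tseitin}. Extra symbols have also been studied as a source of expressive power for separating labelled examples under ontologies \cite{JLPW}. We know of no earlier bounds on the price of relevance in modal logic.

\section{Preliminaries}

Formulas are built from a countably infinite set of proposition symbols and the constants $\top,\bot$ by $\neg,\land,\lor$ and $\Box$. We treat $\Diamond$, $\to$ and $\leftrightarrow$ as abbreviations. The \textbf{size} of $\varphi$ counts all occurrences of symbols, constants, connectives and boxes. We write $\var(\varphi)$ for its set of proposition symbols, and say that $\varphi$ is \textbf{over} $P$ if $\var(\varphi)\subseteq P$. For a Boolean function $f$, we let $\leaves(f)$ be the least number of occurrences of proposition symbols in a propositional formula for $f$. The class $\mathrm{NC}^1/\mathrm{poly}$ consists of the languages with propositional formulas of polynomial size.

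A \textbf{frame} is a finite preorder $(W,\leq)$ with a distinguished \textbf{root} that is below every point. A \textbf{model} also specifies a finite set of true symbols at each point, and $\MM\models\varphi$ means that $\varphi$ is true at the root. A \textbf{cluster} is a class of points that are all $\leq$ each other. It is \textbf{final} if nothing lies strictly above it, and \textbf{inner} otherwise. The \textbf{depth} of a frame is the largest number of clusters in a chain. We use the standard facts on bisimulations and p-morphisms \cite{BRV}.

By a \textbf{logic} we mean a consistent normal extension $L$ of S4 with the finite model property. An $L$-model is a model whose frame validates $L$. We write $\psi\models_L\varphi$ if every $L$-model of $\psi$ satisfies $\varphi$. This is equivalent to $\psi\to\varphi\in L$, so it is preserved under substitution. For $P\subseteq\var(\psi)$, a \textbf{$P$-consequence} of $\psi$ is a formula $\varphi$ with $\psi\models_L\varphi$ and $\var(\varphi)\cap\var(\psi)\subseteq P$. The logic has \textbf{uniform interpolation} if for all $\psi$ and $P$, some consequence of $\psi$ over $P$ entails all $P$-consequences of $\psi$. This implies \textbf{Craig interpolation}: whenever $\psi\models_L\varphi$, we have $\psi\models_L\theta\models_L\varphi$ for some $\theta$ over $\var(\psi)\cap\var(\varphi)$.

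For $d,t,m,n\in\{1,2,\omega\}$, consider the frames with depth at most $d$, at most $t$ final clusters, at most $m$ points in each final cluster and at most $n$ points in each inner cluster. Here $\omega$ means no bound. Let $\LL(d,t,m,n)$ be the logic of these frames. The class is closed under rooted generated subframes and p-morphic images, so it contains all frames of its logic. For instance, $\mathrm{S5}=\LL(1,1,\omega,1)$, $\mathrm{Grz}=\LL(\omega,\omega,1,1)$ and $\mathrm{S4}=\LL(\omega,\omega,\omega,\omega)$. We call $\LL(d,t,m,n)$ \textbf{listed} if
\[
d=t=n=1,\qquad\text{or}\qquad d=2\text{ and }\min(m,n)=1,\qquad\text{or}\qquad d=\omega\text{ and }t\in\{1,\omega\}.
\]
There are $3+15+18$ listed logics. In Maksimova's notation they have the form $\Gamma(\Lambda,m,n)$, where $\Lambda$ is Cl in the first case, LS, LV or $\mathrm{LP}_2$ in the second, and KC or Int in the third.

\begin{theorem}[Maksimova; see {\cite[Chapter 8]{GM}}]\label{thm:maksimova}
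Every logic with Craig interpolation is listed. Every listed logic with $d\leq2$ has Craig interpolation.
\end{theorem}

Fix a formula $\gamma$, and let $\Boxes(\gamma)$ be the set of its subformulas of the form $\Box\alpha$. An assignment $x$ to $\var(\gamma)$ and a set $B\subseteq\Boxes(\gamma)$ give a truth value to each subformula of $\gamma$, if we declare $\Box\alpha$ true exactly when it is in $B$. The pair $(x,B)$ is a \textbf{type} if it makes $\alpha$ true for all $\Box\alpha\in B$. We call $B$ its \textbf{box set}. Every point of a model has a type. A \textbf{labelling} of a frame gives each point $u$ a type $(x_u,B_u)$ so that
\begin{itemize}
\item[(L1)] $u\leq v$ implies $B_u\subseteq B_v$, and
\item[(L2)] if $\Box\alpha\in\Boxes(\gamma)\setminus B_u$, then the label of some $v\geq u$ falsifies $\alpha$.
\end{itemize}
The types of the points of a model form a labelling. The converse is the usual truth lemma.

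\begin{lemma}\label{lem:label}
Given a labelling, interpret $\var(\gamma)$ at each point $u$ by $x_u$. Then the type of every point is its label.
\end{lemma}
\begin{proof}
We use induction on subformulas, and only the case $\Box\alpha$ needs an argument. If $\Box\alpha\in B_u$, then by (L1) the label of every $v\geq u$ makes $\alpha$ true. Otherwise (L2) gives a point $v\geq u$ where $\alpha$ is false.
\end{proof}

\section{Notions of relevance}

We consider only the truth value $\top$, as the value $\bot$ reduces to it by negating both the classifier and the explanation.

\begin{definition}
Let $\MM$ be an $L$-model. A formula $\psi$ \textbf{explains} $\varphi$ in $\MM$ if $\MM\models\psi$ and $\psi\models_L\varphi$. The explanation is \textbf{relevant} if $\var(\psi)\subseteq\var(\varphi)$. The \textbf{price of relevance} $R_L(k)$ is the least $r\in\mathbb{N}\cup\{\infty\}$ with the following property: whenever a formula has an explanation of size at most $k$ in an $L$-model, it has a relevant explanation of size at most $r$ in that model.
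\end{definition}

The function $R_L$ is nondecreasing. In PL, which is essentially $\LL(1,1,1,1)$, it is at most $k$, since each irrelevant symbol can be replaced by its truth value. Under a box this replacement is no longer available.

\begin{example}\label{ex:parity}
Let $F_\ell$ be a propositional formula saying that an even number of $p_1,\dots,p_\ell$ are true, and let
\[
\theta_\ell:=(z_1\leftrightarrow p_1)\land\bigwedge_{j=2}^{\ell}\big(z_j\leftrightarrow(z_{j-1}\leftrightarrow\neg p_j)\big)\land\neg z_\ell .
\]
Consider the S5-model with one point for each assignment satisfying $F_\ell$, where $z_j$ records the parity of $p_1,\dots,p_j$. Here $\Box\theta_\ell$ is an explanation of $\Box F_\ell$ of size $O(\ell)$. Khrapchenko \cite{Khrapchenko} proved that every propositional formula for parity has at least $\ell^2$ occurrences of symbols. By Lemma~\ref{lem:extract} below, every relevant explanation therefore has size at least $\ell^2$.
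\eofex
\end{example}

We next determine when the price is finite.

\begin{theorem}\label{thm:uip}
We have $R_L(k)<\infty$ for all $k$ if and only if $L$ has uniform interpolation.
\end{theorem}
\begin{proof}
Suppose first that $L$ has uniform interpolation. If $\psi$ explains $\varphi$, then a uniform interpolant for $\psi$ and $P=\var(\psi)\cap\var(\varphi)$ is a relevant explanation. Up to renaming, there are only finitely many pairs $(\psi,P)$ with $\fsize(\psi)\leq k$. Hence $R_L(k)$ is finite.

For the converse, fix $\psi$ and $P\subseteq\var(\psi)$, and let $r=R_L(\fsize(\psi))$. Let $\Gamma$ be the finite set of formulas over $P$ of size at most $r$. We claim that in every $L$-model $\MM$ of $\psi$, every $P$-consequence $\varphi$ of $\psi$ is explained by a member of $\Gamma$.

Form $r+1$ copies $\varphi_0,\dots,\varphi_r$ of $\varphi$ by renaming the symbols outside $P$. Use disjoint sets of fresh symbols that are false everywhere in $\MM$. The renamings do not affect $\psi$, so $\psi$ explains $\varphi_0\land\dots\land\varphi_r$. This conjunction thus has a relevant explanation $\chi'$ of size at most $r$, and $\chi'$ avoids the fresh symbols of some $\varphi_i$. Replace all fresh symbols in $\chi'$ by $\bot$. The result $\chi\in\Gamma$ is true in $\MM$ and entails $\varphi_i$. Undoing the renaming gives $\chi\models_L\varphi$, which proves the claim.

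Let $\Gamma^*$ consist of the members of $\Gamma$ that entail all $P$-consequences of $\psi$. For each other member, choose a $P$-consequence that it does not entail. The conjunction of the chosen formulas is a $P$-consequence, and no member of $\Gamma\setminus\Gamma^*$ entails it. By the claim, every $L$-model of $\psi$ satisfies a member of $\Gamma^*$. Hence $\bigvee\Gamma^*$ is a uniform interpolant.
\end{proof}

\section{The price of relevance above S4}

We prove three lower bounds, then the upper bounds, and finally combine them.

\subsection{Lower bounds}

The first lemma extracts a propositional formula from a modal one without increasing the number of symbols. We consider two ways of adding a point to a model: (a) into the root cluster, and (b) as a new final point that lies above the root cluster only.

\begin{lemma}\label{lem:extract}
Let $\MM\models\chi$. In each of the cases (a) and (b), there is a propositional formula $h$ over $\var(\chi)$, with at most $\fsize(\chi)$ occurrences of symbols, such that $\chi$ stays true when we add a point satisfying $h$. In case (a), $h$ holds at all points of the root cluster. In case (b), it holds at all points that form a final cluster by themselves.
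\end{lemma}
\begin{proof}
Take types with respect to $\chi$, and let $B$ be the box set of the root. For each occurrence in $\chi$ of a formula $\Box\alpha\in B$, define $\alpha^*$ as follows. First replace the outermost occurrences of members of $B$ in $\alpha$ by $\top$. Then, in case (a), replace the outermost remaining boxed subformulas by $\bot$. In case (b), delete the remaining boxes instead. Let $h$ be the conjunction of all the $\alpha^*$. An occurrence of a symbol in $\chi$ can survive only in the conjunct of the nearest enclosing member of $B$, which gives the bound on $h$.

In case (a), an assignment $y$ satisfies $h$ if and only if $(y,B)$ is a type. So $h$ holds in the root cluster. Giving the new point the label $(y,B)$ preserves (L1) and (L2), and Lemma~\ref{lem:label} applies.

In case (b), consider a point that forms a final cluster by itself. There $\Box\beta$ and $\beta$ are equivalent. Thus $\alpha^*$ and $\alpha$ have the same value there, provided that all members of $B$ occurring in $\alpha$ are true there. By induction on size, the point satisfies $h$ if and only if it satisfies all members of $B$. So $h$ holds at all such points of $\MM$. Labelling the new point by its own type again preserves (L1) and (L2).
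\end{proof}

\begin{theorem}\label{thm:formula}
Let $L$ be contained in $\LL(1,1,\omega,1)$, $\LL(2,1,1,\omega)$ or $\LL(2,\omega,1,1)$. Let $\theta(\bar p,\bar q)$ be propositional, and let $f(\bar p)$ be the function $\exists\bar q\,\theta$. Then $R_L(\fsize(\theta)+4)\geq\leaves(f)$.
\end{theorem}
\begin{proof}
We may assume that $f$ is not constant. Let $F$ be a propositional formula for $f$ over $\bar p$, let $a$ be a new symbol, and put $\psi:=\Box(\neg a\lor\theta)$ and $\varphi:=\Box(\neg a\lor F)$. For each $x\in f^{-1}(1)$, take a point where $a$ is true, $\bar p$ has the value $x$, and $\bar q$ makes $\theta$ true. For the three logics respectively, arrange these points as a single cluster, as a root cluster below one extra point, or as final points above one extra point. All symbols are false at the extra point. In the resulting model, $\psi$ explains $\varphi$.

Let $\chi$ be a relevant explanation. Apply Lemma~\ref{lem:extract}, using case (a) for the first two arrangements and case (b) for the third, and substitute $\top$ for $a$ in $h$. The resulting formula over $\bar p$ is true on $f^{-1}(1)$. If it is true on $y$, we can add a point with $a$ true and $\bar p=y$ and obtain an $L$-model of $\chi$. This model satisfies $\varphi$, so $f(y)=1$. Hence the formula defines $f$, and $\fsize(\chi)\geq\leaves(f)$.
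\end{proof}

\begin{corollary}\label{cor:cubic}
For $L$ as in Theorem~\ref{thm:formula}, we have $R_L(k)\geq k^{3-o(1)}$. If $R_L$ is polynomially bounded, then $\collapse$.
\end{corollary}
\begin{proof}
A function with a nondeterministic circuit of size $s$ can be written as $\exists\bar q\,\theta$ with $\fsize(\theta)=O(s)$, by using one symbol for each gate. This gives the second claim. For the first, take Andreev's function $f$ on $N$ variables, which looks up a table entry addressed by the parities of disjoint blocks of variables. It has circuits of size $O(N)$, and $\leaves(f)\geq N^{3-o(1)}$ by H{\aa}stad \cite{Hastad}.
\end{proof}

When a model can contain many independent large parts, the gap becomes exponential with no complexity assumption. The proof uses the fooling set for set disjointness from communication complexity.

\begin{theorem}\label{thm:exp}
If $L$ is contained in $\LL(2,\omega,\omega,1)$ or in $\LL(\omega,1,1,1)$, then $R_L(k)\geq2^{\Omega(k)}$. The short explanations witnessing this use only one irrelevant symbol.
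\end{theorem}
\begin{proof}
For $z\in\{0,1\}^\ell$, let $\hat z$ be the conjunction of literals saying that $(p_1,\dots,p_\ell)=z$. Define
\begin{align*}
\varphi&:=\Box\Big(c\to\bigvee_{z}\big(\Diamond(a\land\hat z)\land\Diamond(b\land\hat z)\big)\Big),\\
\psi&:=\Box\Big(c\to\Diamond(q\land a)\land\Diamond(q\land b)\land\bigwedge_{i=1}^{\ell}\big(\Box(q\to p_i)\lor\Box(q\to\neg p_i)\big)\Big).
\end{align*}
Then $\fsize(\psi)=O(\ell)$. Also $\psi\models_L\varphi$, since $\psi$ forces the $q$-points above any $c$-point to agree on all $p_i$.

For $S,T\subseteq\{0,1\}^\ell$, the gadget $G(S,T)$ has a \emph{centre}, where only $c$ is true. It also has an \emph{$a$-point} for each $z\in S$ and a \emph{$b$-point} for each $z\in T$. Such a point satisfies $\hat z$ and, among $a,b,c$, only the symbol it is named after. For the first logic, the whole gadget is one final cluster. For the second, the $a$-points and $b$-points form an antichain above the centre, and above them lies a top point, shared by all gadgets, where all symbols are false.

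Let $\MM$ consist of a root, where all symbols are false, below one copy of each $G(S,T)$ with $S\cap T\neq\emptyset$. In each copy choose $z\in S\cap T$, and make $q$ true exactly at the two points for $z$. Then $\psi$ explains $\varphi$ in $\MM$.

Let $\chi$ be a relevant explanation, and take types with respect to $\chi$. They do not depend on $q$. Put $r=|\Boxes(\chi)|$, and suppose that $3^r<2^{2^\ell}$. Write $G_S$ for $G(S,\overline S)$, where $\overline S$ is the complement of $S$. Let $B_S$ be the box set of its centre, and let $A_S$ be the set of all $\Box\alpha\in\Boxes(\chi)$ with $\alpha$ false at some $a$-point of $G_S$. Since $A_S$ and $B_S$ are disjoint, there are at most $3^r$ pairs $(A_S,B_S)$. So two different sets $S,S'$ have the same pair, and we may assume $S'\not\subseteq S$. Then $G(S',\overline S)$ occurs in $\MM$.

Label the $a$-points of $G(S',\overline S)$ by their types in $G_{S'}$, and its other points by their types in $G_S$. Condition (L1) holds because $B_S=B_{S'}$. Condition (L2) holds at the centre: if $\Box\alpha\notin B_S$, then $\alpha$ is false in $G_S$ either at a point whose label we kept, or at an $a$-point, in which case $\Box\alpha\in A_S=A_{S'}$. For the first logic, the same argument covers all points. For the second, each remaining point sees only itself and the top, exactly as in the gadget it came from. By Lemma~\ref{lem:label}, the centre of $G(S',\overline S)$ has box set $B_S$.

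It follows that the box set of the root of $\MM$ is contained in $B_S$. We can therefore add $G_S$ above the root without violating (L1) or (L2). The new $L$-model satisfies $\chi$, but it falsifies $\varphi$, as $S\cap\overline S=\emptyset$. This contradiction shows that $\fsize(\chi)\geq r\geq2^\ell/\log_2 3$.
\end{proof}

The entailment from $\psi$ to $\varphi$ holds in all Kripke models, so the same example gives an exponential gap in the basic modal logic K. Our last lower bound uses the idea of Ghilardi and Zawadowski \cite{GZ} that a cluster can simulate an arbitrarily long alternation.

\begin{example}\label{ex:infinite}
Suppose that the frames of $L$ include a two-point cluster below a chain of any length, as is the case for S4 and S4.3. We show that $R_L(20)=\infty$. Let
\[
\psi:=q\land\Box\big(\neg q\lor(\Diamond(q\land p)\land\Diamond(q\land\neg p))\big),
\]
which has size $20$. Put $\varphi_0:=\top$ and $\varphi_{j+1}:=\Diamond(p\land\Diamond(\neg p\land\varphi_j))$. Every point satisfying $\psi$ sees both a $p$-point and a $\neg p$-point satisfying $\psi$, so $\psi\models_L\varphi_j$ for all $j$.

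Fix $j\geq2$. Take a chain $v_j<\dots<v_1$ on which $p$ alternates and $q$ is false. Below it put a cluster of two $q$-points that disagree on $p$. In this model $\psi$ explains $\varphi_j$. Each step from $\varphi_{i+1}$ to $\varphi_i$ needs a strict move up the chain, so $\varphi_j$ is false at all of $v_1,\dots,v_j$.

Suppose that a relevant explanation $\chi$ has at most $j-2$ boxed subformulas. Box sets grow along the chain, so two neighbours $v_i,v_{i+1}$ have the same box set. Label each point strictly below $v_{i+1}$ by the type of whichever of $v_i,v_{i+1}$ agrees with it on $p$, and label the other points by their own types. This is a labelling. By Lemma~\ref{lem:label}, the root has the type of a chain point. That point satisfies $\chi$ but not $\varphi_j$, a contradiction. Hence every relevant explanation has size at least $j-1$.
\eofex
\end{example}

\subsection{Upper bounds}

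Throughout this subsection, $L=\LL(d,t,m,n)$ is listed, $\psi$ has size at most $k$, and $\psi$ explains $\varphi$ in $\MM$. We put $P=\var(\psi)\cap\var(\varphi)$ and look for an explanation over $P$. Types are taken with respect to $\psi$. The root of $\MM$ has type $\tau_0$ and box set $B_0$, and $\BB$ is the family of box sets of the final clusters of $\MM$. We write $\lit(\tau)$ for the conjunction of the literals over $P$ that are true in $\tau$.

\begin{lemma}\label{lem:tabular}
If none of $d,t,m,n$ is $\omega$, then $R_L(k)=\Theta(k)$.
\end{lemma}
\begin{proof}
All $L$-models have at most five points. For a point $w$ of $\MM$ with type $\tau$, put $\chi^0_w:=\lit(\tau)$ and
\[
\chi^{j+1}_w:=\lit(\tau)\land\bigwedge_{v\geq w}\Diamond\chi^j_v\land\Box\bigvee_{v\geq w}\chi^j_v .
\]
Let $\chi$ be $\chi^{10}_w$ for the root $w$. It has size $O(k)$ and is true in $\MM$. An $L$-model $\NN$ of $\chi$ is $10$-bisimilar to $\MM$ over $P$. The two models have at most ten points together, so they are bisimilar over $P$. By Theorem~\ref{thm:maksimova} there is a Craig interpolant between $\psi$ and $\varphi$. It is true in $\MM$, hence in $\NN$, and so $\NN\models\varphi$. For the lower bound, every explanation of a conjunction of distinct symbols must mention all of them.
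\end{proof}

For the other logics we construct models of $\psi$ directly. Let $\NN$ be an $L$-model. A \textbf{cover} of a set $D$ of its points is a finite set of new points, labelled by types and mapped onto $D$, such that each label agrees with its image on $P$. A \textbf{lift} of $\NN$ is a cover of all of $\NN$ that is ordered as a frame of $L$, in such a way that the labels form a labelling, the map is a p-morphism, and the root has label $\tau_0$ and is mapped to the root of $\NN$.

\begin{lemma}\label{lem:lift}
If $\NN$ has a lift, then $\NN\models\varphi$.
\end{lemma}
\begin{proof}
On the lift, interpret $\var(\psi)$ by the labels, and copy all other symbols from the images. By Lemma~\ref{lem:label}, this is an $L$-model of $\psi$ and hence of $\varphi$. The p-morphism preserves all symbols of $\varphi$.
\end{proof}

A final cluster of an $L$-model \textbf{accepts} $B\subseteq\Boxes(\psi)$ if it has a cover of at most $m$ points whose labels all have box set $B$, and where for each $\Box\alpha\in\Boxes(\psi)\setminus B$ some label falsifies $\alpha$. Ordered as one cluster, such a cover satisfies (L1) and (L2). Every final cluster accepts its own box set.

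Call formulas \textbf{small} if their size is $2^{O(k)}$, and is moreover $k^{O(1)}$ in case $\collapse$. Any property of $O(k)$ bits that is decidable in NP, given $\psi$ and polynomially many further fixed bits, has a small propositional formula. Indeed, we can always use the disjunctive normal form, and under the assumption we can fix inputs in a polynomial-size formula for the NP language. In particular, there are small formulas $g_B$ and $g_{B,\alpha}$ over $P$ with the following meanings: $g_B$ says that the current assignment to $P$ extends to a type with box set $B$, and $g_{B,\alpha}$ says that it extends to such a type that falsifies $\alpha$.

\begin{lemma}\label{lem:final}
For each $B$ there is a small formula $Z_B$ over $P$ that is true at a point of a final cluster if and only if the cluster accepts $B$. If $m\leq2$, there is also a small formula $Z_B^+$ that says, in the same sense, that the cluster accepts some superset of $B$.
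\end{lemma}
\begin{proof}
If $m=\omega$, let $Z_B:=\Box g_B\land\bigwedge_{\Box\alpha\notin B}\Diamond g_{B,\alpha}$. This condition is clearly necessary. If it holds, the required cover consists of all pairs $(v,\tau)$, where $v$ is in the cluster and $\tau$ is a type with box set $B$ that agrees with $v$ on $P$.

Let $m\leq2$. At a point of a final cluster, the formula $p':=(p\land\Box p)\lor(\neg p\land\Diamond p)$ gives the value of $p$ at the other point, or at the same point if there is only one. The cluster accepts $B$ if and only if the values of the $p$ and of the $p'$, for $p\in P$, extend to two types with box set $B$ that between them falsify $\alpha$ for every $\Box\alpha\notin B$. For $m=1$ the two types must be equal. This is an NP property of $2|P|$ bits, and it remains one if we also guess a superset of $B$. Substitute the formulas $p'$ into small formulas for these two properties.
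\end{proof}

\begin{theorem}\label{thm:shallow}
Let $L$ be listed with $d\leq2$. Then $R_L(k)\leq2^{O(k)}$. If $(t,m)\neq(\omega,\omega)$ and $\collapse$, then $R_L$ is polynomially bounded.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tabular}, the only case with $d=1$ left to consider is S5. There we take $\lit(\tau_0)\land Z_{B_0}$. A model of this formula is a cluster that accepts $B_0$. Adding to its cover a root with label $\tau_0$ gives a lift.

Let $d=2$. A model that is a single cluster satisfies the same formulas as the model obtained by putting a copy of its root below it. So we may assume that $\MM$, and every model $\NN$ considered below, has depth exactly two. The explanation will be $\chi_1\land\chi_2$, where $\chi_1$ handles the final clusters and $\chi_2$ the root cluster.

If $t\leq2$, let $\BB'=\BB$. Otherwise form $\BB'\subseteq\BB$ by choosing, for each boxed subformula missing from some member of $\BB$, one such member. Then $|\BB'|\leq\max(k,2)$. Let $Z$ be $Z_{B_0}^+$ if $t=\omega$ and $m\leq2$, and let $Z$ be $\bigvee_{B\in\BB}Z_B$ otherwise. Put
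\[
\chi_1:=\Box\Diamond Z\land\bigwedge_{B\in\BB'}\Diamond\Box Z_B .
\]
This formula is true in $\MM$. It is small unless $t=m=\omega$, and then its size is $2^{O(k)}$.

If $\NN\models\chi_1$, every final cluster of $\NN$ satisfies $Z$, and every member of $\BB'$ is accepted by some final cluster. We can then choose at most $t$ pairs $(D,B)$, with $D$ accepting $B$ and $B\supseteq B_0$, in which every final cluster of $\NN$ and every member of $\BB'$ occurs. For $t=\omega$, take all such pairs. For $t\leq2$, note that a bipartite graph with at most $t$ vertices on each side and no isolated vertex has an edge cover with at most $t$ edges (compare \cite[Lemma 4.5]{Kurahashi}). The covers given by the chosen pairs will be the final clusters of the lift.

Let $A$ be the set of boxed subformulas that lie in all members of $\BB$ but not in $B_0$. For $\Box\alpha\in A$, the formula $\alpha$ is false somewhere in the root cluster of $\MM$. We want $\chi_2$ to be true in $\MM$ and to guarantee that the root cluster of $\NN$ has a cover $E$ with these properties: it has at most $n$ points, all labels have box set $B_0$, some point over the root has label $\tau_0$, and for each $\Box\alpha\in A$ some label falsifies $\alpha$.

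If $n=1$, take $\chi_2:=\lit(\tau_0)$. Otherwise $m=1$, so $\nu:=\bigvee_{p\in P}(\Diamond p\land\Diamond\neg p)$ is false at all final points. If $\MM\models\nu$, put $\varepsilon:=\nu$ and $\delta:=\nu$. If not, put $\varepsilon:=\neg\nu$ and $\delta:=\top$. In a model of $\varepsilon$, the assignments to $P$ that occur at $\delta$-points are exactly those that occur in the root cluster. For $n=\omega$, take
\[
\chi_2:=\lit(\tau_0)\land\varepsilon\land\Box(\delta\to g_{B_0})\land\bigwedge_{\Box\alpha\in A}\Diamond(\delta\land g_{B_0,\alpha}),
\]
and let $E$ consist of all pairs of a point of the root cluster and a type with box set $B_0$ that agree on $P$. For $n=2$, let $\tau_1$ be the type of the other point in the root cluster of $\MM$, or $\tau_0$ if there is none. Take
\[
\chi_2:=\lit(\tau_0)\land\varepsilon\land\Box\big(\delta\to\lit(\tau_0)\lor\lit(\tau_1)\big)\land\Diamond\big(\delta\land\lit(\tau_1)\big).
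\]
Write the root cluster of $\NN$ as $\{v_0,v_1\}$, where $v_0$ is the root and $v_1=v_0$ only if the cluster is a singleton. Then $v_1$ satisfies $\lit(\tau_1)$, and $E=\{(v_0,\tau_0),(v_1,\tau_1)\}$ is as required. In all cases $\chi_2$ is small.

Finally, order $E$ as one cluster and put it below the chosen final clusters. This is a frame of $L$, the map to $\NN$ is a p-morphism, and (L1) holds. For (L2) in $E$, a formula $\Box\alpha\notin B_0$ is either in $A$ or missing from some member of $\BB'$, and in both cases some label falsifies $\alpha$. So $\NN$ has a lift, and Lemma~\ref{lem:lift} applies.
\end{proof}

For unbounded depth we need a measure that increases strictly when we pass to a witness. We obtain it from the formulas $\Box(\alpha\to\Box\alpha)$, a device familiar from work on Grz \cite{Boolos,Visser}.

\begin{theorem}\label{thm:deep}
Let $L$ be listed with $d=\omega$ and $n=1$. Then $R_L(k)\leq2^{O(k^2)}$.
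\end{theorem}
\begin{proof}
The \emph{profile} of a point is the set of formulas $\Box\alpha$ and $\Box(\alpha\to\Box\alpha)$, for $\Box\alpha\in\Boxes(\psi)$, that are true there. Profiles grow along $\leq$ and have at most $2k$ elements. A \emph{state} $\sigma$ consists of the type $\tau_\sigma$ and the profile $s_\sigma$ of some point of $\MM$. There are $2^{O(k)}$ states. Let $B_\sigma$ be the box set of $\tau_\sigma$, and let $\BB_\sigma=\{B\in\BB\mid B\supseteq B_\sigma\}$. Both depend only on $s_\sigma$. By downward recursion on the size of the profile, define
\begin{align*}
Y_\sigma&:=\lit(\tau_\sigma)\land\bigwedge_{\substack{\Box\alpha\notin B_\sigma\\ \alpha\text{ true in }\tau_\sigma}}\Bigg(\Diamond\Box\bigvee_{\substack{B\in\BB_\sigma\\ \Box\alpha\notin B}}Z_B\ \lor\ \Diamond\bigvee_{\substack{s_\rho\supsetneq s_\sigma\\ \alpha\text{ false in }\tau_\rho}}X_\rho\Bigg),\\
X_\sigma&:=Y_\sigma\land\Box\Diamond\bigvee_{B\in\BB_\sigma}Z_B\ \land\ \Box\Bigg(\bigvee_{s_\rho\supsetneq s_\sigma}X_\rho\lor\bigvee_{s_\rho=s_\sigma}Y_\rho\Bigg).
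\end{align*}
Each $X_\sigma$ consists of $2^{O(k)}$ copies of formulas $X_\rho$ with larger profiles, together with $2^{O(k)}$ other symbols. The recursion has at most $2k+1$ levels, so the size is $2^{O(k^2)}$. We show that $X_{\sigma_0}$ explains $\varphi$, where $\sigma_0$ is the state of the root of $\MM$.

We first prove, by the same downward induction, that a point $w$ of $\MM$ with state $\sigma$ satisfies $X_\sigma$. Let $\alpha$ be true and $\Box\alpha$ false at $w$. If $\alpha$ fails in a final cluster above $w$, then that cluster gives the first disjunct in $Y_\sigma$. Otherwise take a maximal point $w'\geq w$ where $\alpha$ fails. It lies in an inner cluster, which is a singleton, so $\Box\alpha$ holds at all other points above $w'$. Thus $\Box(\alpha\to\Box\alpha)$ is true at $w'$, while it is false at $w$. So $w'$ has a larger profile, and the induction hypothesis gives the second disjunct. This proves $Y_\sigma$, and it does so for all points with this profile. The last conjunct of $X_\sigma$ follows. The middle conjunct holds because every point above $w$ sees a final cluster, whose box set is in $\BB_\sigma$.

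Now let $\NN$ be an $L$-model of $X_{\sigma_0}$. The last two conjuncts of $X_\sigma$ depend only on $s_\sigma$ and persist upwards. Hence the following holds in $\NN$:
\begin{equation}\label{eq:persist}
\text{if $v\models X_\sigma$ and $v\leq v'$, then $v'\models X_\rho$ for some $\rho$ with $s_\rho\supseteq s_\sigma$.}
\end{equation}
For each pair $(v,\sigma)$ with $v\models X_\sigma$, take a point with label $\tau_\sigma$ and image $v$. For each final cluster $D$ of $\NN$ and each $B\in\BB$ that it accepts, take a corresponding cover $E_{D,B}$, ordered as a final cluster. Put $(v,\sigma)<(v',\rho)$ if $v\leq v'$ and $s_\sigma\subseteq s_\rho$, and in addition $v'\not\leq v$ or $s_\sigma\neq s_\rho$. Put $(v,\sigma)$ below $E_{D,B}$ if $v$ sees $D$ and $B\in\BB_\sigma$. This relation is transitive. Keep the part generated by $(v_0,\sigma_0)$, where $v_0$ is the root of $\NN$. We check that it is a lift.

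The pairs form singleton clusters. By the middle conjunct of $X_\sigma$, the pair $(v,\sigma)$ lies below some $E_{D,B}$ for every final cluster $D$ that $v$ sees. So the final clusters are exactly the sets $E_{D,B}$ that were kept, and they have at most $m$ points. If $t=1$, there is only one choice of $D$ and of $B$. Hence we have a frame of $L$.

The map to $\NN$ preserves order. For the back condition at $(v,\sigma)$, let $v\leq v'$. If $v'$ is in a final cluster, we have just found a preimage above $(v,\sigma)$. Otherwise $v'=v$ or $v'\not\leq v$, and in the latter case \eqref{eq:persist} gives a preimage above $(v,\sigma)$. The back condition in $E_{D,B}$ holds because it is mapped onto $D$.

Condition (L1) is built into the order. For (L2), let $\Box\alpha\notin B_\sigma$. Either $\tau_\sigma$ itself falsifies $\alpha$, or one of the two disjuncts in $Y_\sigma$ holds at $v$. The first gives a cluster $E_{D,B}$ above $(v,\sigma)$ with $\Box\alpha\notin B$. The second gives a pair $(v',\rho)$ above $(v,\sigma)$ whose label falsifies $\alpha$. So we have a lift, and $\NN\models\varphi$ by Lemma~\ref{lem:lift}.
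\end{proof}

When $t=\omega$, the proof works unchanged if the states and $\BB$ are collected from all $L$-models. The disjunction of the $X_\sigma$ with $\psi$ true in $\tau_\sigma$ is then a uniform interpolant. In particular, Grz has uniform interpolants of size $2^{O(k^2)}$.

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $L$ be a consistent normal extension of $\mathrm{S4}$ with the finite model property.
\begin{enumerate}
\item If $L$ is one of the eight listed logics with no parameter equal to $\omega$, then $R_L(k)=\Theta(k)$.
\item If $L$ is one of the nine listed logics with $d\leq2$, $\omega\in\{t,m,n\}$ and $(t,m)\neq(\omega,\omega)$, then $k^{3-o(1)}\leq R_L(k)\leq2^{O(k)}$. Moreover, $R_L$ is polynomially bounded if and only if $\collapse$.
\item If $L=\LL(2,\omega,\omega,1)$, then $R_L(k)=2^{\Theta(k)}$. If $L$ is one of the six listed logics with $d=\omega$ and $n=1$, then $2^{\Omega(k)}\leq R_L(k)\leq2^{O(k^2)}$.
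\item In all other cases, $R_L(k)=\infty$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:tabular}. In the second, $L$ is contained in one of the three logics of Theorem~\ref{thm:formula}, according to whether $m$, $n$ or $t$ is $\omega$. So Corollary~\ref{cor:cubic} and Theorem~\ref{thm:shallow} apply. The third claim follows from Theorems~\ref{thm:exp}, \ref{thm:shallow} and \ref{thm:deep}. The remaining listed logics have $d=\omega$ and $n\geq2$, and Example~\ref{ex:infinite} covers them. A logic that is not listed lacks Craig interpolation by Theorem~\ref{thm:maksimova}. It therefore lacks uniform interpolation, and Theorem~\ref{thm:uip} applies.
\end{proof}

\section{On computing explanations in S5}

Suppose that only relevant explanations are allowed. Since a true formula explains itself, we can solve the special explainability problem for S5 by trying all formulas over $\var(\varphi)$ of size at most $\fsize(\varphi)$. This takes time $T(\fsize(\varphi))\cdot N^{O(1)}$, where $T$ is computable and $N$ is the length of the input. In PL the same method solves the unrestricted problem. We show that in S5 nothing comparable does.

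We use a theorem of Karthik, Laekhanukit and Manurangsi \cite{KLM}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there are no computable functions $T,U$ for which an algorithm running in time $T(\kappa)\cdot|V|^{O(1)}$ distinguishes graphs $(V,E)$ with a dominating set of size at most $\kappa$ from graphs with none of size at most $U(\kappa)$.

\begin{theorem}\label{thm:w1}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the special explainability problem for $\mathrm{S5}$ cannot be solved in time $T(\fsize(\varphi)+k)\cdot N^{O(1)}$ for any computable $T$.
\end{theorem}
\begin{proof}
Take $F_\ell$ and $\theta_\ell$ from Example~\ref{ex:parity}, and fix an integer $C$ with $\fsize(\Box\theta_\ell)\leq C\ell$ for all $\ell$. Given a graph $(V,E)$ and $\kappa\geq1$, put
\[
\ell:=2C\kappa+1,\qquad k:=2C\kappa\ell,\qquad\varphi:=\Box F_\ell .
\]
Note that $k<\ell^2$. Let $\MM$ be the cluster of all pairs $(x,v)$, where $x\in\{0,1\}^\ell$ satisfies $F_\ell$ and $v\in V$. At $(x,v)$, the symbols $p_1,\dots,p_\ell$ have the values $x$. For $u\in V$ and $j\leq\ell$, a symbol $q_{u,j}$ is true at $(x,v)$ if and only if $u$ is equal or adjacent to $v$ and $x_1+\dots+x_j$ is odd. All other symbols are false. Both $\varphi$ and $k$ depend only on $\kappa$, and $\MM$ can be built in time $2^{O(\kappa)}|V|^{O(1)}$.

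Suppose first that $D$ is a dominating set of size at most $\kappa$. Then $\bigvee_{u\in D}q_{u,j}$ gives the parity of $x_1+\dots+x_j$ at every point. Substituting this disjunction for each $z_j$ in $\Box\theta_\ell$ gives an explanation of size at most $k$.

Suppose then that there is no dominating set of size at most $k$, and that $\chi$ is an explanation of size at most $k$. The symbols $q_{u,j}$ in $\chi$ involve at most $k$ vertices $u$, and these leave some vertex $v$ undominated. So all symbols of $\chi$ other than the $p_i$ are false at all points $(x,v)$. Take $h$ from case (a) of Lemma~\ref{lem:extract}, and replace these symbols by $\bot$. The resulting formula is true on every $x$ that satisfies $F_\ell$. It is true on no other $x$, since otherwise we could add a point that preserves $\chi$ and falsifies $\varphi$. We thus have a formula for parity with at most $k<\ell^2$ occurrences of symbols, contradicting Khrapchenko's bound.

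An algorithm with the stated running time would therefore distinguish the two kinds of graphs for $U(\kappa)=k$.
\end{proof}

\section{Conclusion}

We have measured how far the propositional theory of special explanations extends to modal logic. Among the consistent normal extensions of S4 with the finite model property, irrelevant symbols can be avoided at linear cost in exactly eight logics, and at a cost bounded by any function of $k$ in exactly twenty-four. For S5, no analogue of the subconjunction lemma of \cite{JJKRV} can produce explanations of nearly minimal size from the symbols of the classifier alone. The loss is at least almost cubic, and it is superpolynomial unless $\collapse$. A user who wants a shortest modal explanation may thus have to accept one that mentions features the classifier ignores.

For Grz and the five related logics of Theorem~\ref{thm:deep}, we have not closed the gap between $2^{\Omega(k)}$ and $2^{O(k^2)}$. The gap disappears if repeated subformulas are counted once, since the proof of Theorem~\ref{thm:exp} counts distinct subformulas and the formulas $X_\sigma$ have only $2^{O(k)}$ of them. It would also be interesting to classify the price of relevance for logics with several modalities, where Maksimova's theorem no longer applies.

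\end{document}
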